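# Local convergence of the continuous regularized Gauss–Newton method for inverse scattering and the Calderón problem, using nonlocal potentials of short range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-energy inverse potential scattering and the Calderón problem in three dimensions, for compactly supported real potentials in $H^s$, $s>7$. Each problem is rewritten as an equivalent operator equation in which the potential may have a nonlocal part of short range. We prove that the continuous regularized Gauss–Newton method, applied to this equation, converges locally at every such potential for which the direct problem is uniquely solvable. Neither a source condition nor a condition on the nonlinearity is assumed. The initial residual and the initial regularization parameter must be small in terms of a priori bounds. For noisy data we obtain logarithmic rates with an a priori stopping rule and with the discrepancy principle. For potentials supported in a ball concentric with the measurement sphere, these rates are shown to be of optimal order.

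**Key words.** continuous Gauss–Newton method, inverse scattering, Calderón problem, nonlocal potentials, stopping rules, logarithmic convergence rates.

**AMS Subject Classifications:** 65J15, 65J20, 35R30, 81U40

## 1. INTRODUCTION AND MAIN RESULTS

Let $F$ map an open subset of a real Hilbert space $H_1$ into a real Hilbert space $H_2$. We seek a solution $y$ of

$$F(u)=f \tag{1.1}$$

from data $f_\delta$ with $\|f_\delta-f\|\le\delta$. The continuous regularized Gauss–Newton method [1] is the Cauchy problem

$$\dot u=-[F'(u)^*F'(u)+\varepsilon(t)I]^{-1}\big[F'(u)^*(F(u)-f_\delta)+\varepsilon(t)(u-u_0)\big],\qquad u(0)=u_0. \tag{1.2}$$

We always assume that

$$\varepsilon\in C^1([0,\infty)),\qquad 0<-\dot\varepsilon\le\varepsilon,\qquad \varepsilon(t)\to0\ \text{ as }t\to\infty. \tag{1.3}$$

Kaltenbacher, Neubauer and Ramm [13] proved convergence of (1.2) under weak source conditions, including logarithmic ones. They assumed that $F'(\bar u)=F'(u)R$ or $F'(\bar u)=RF'(u)$, with operators $R=R(\bar u,u)$ close to the identity. Their motivating example for logarithmic source conditions was inverse scattering by a compactly supported potential, but they did not verify either factorization for it. The same difficulty arises in impedance tomography; see [11], [14].

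In this paper we show that (1.2) converges for both problems, with no such hypothesis, if the unknown is suitably enlarged.

Let $\Omega$ be a domain contained in the unit ball of $\mathbb R^3$, and let $D$ be an open set with $\overline D\subset\Omega$. Put $P_0=-\Delta-k^2$ and $L^2=L^2(\Omega;\mathbb C)$, and write $\langle g,h\rangle=\int_\Omega gh$. Let $G$ be the integral operator on $L^2$ defined in one of the following ways.

**(S)** $\Omega$ is the unit ball, $k>0$, and $G(x,x')=e^{ik|x-x'|}/(4\pi|x-x'|)$.

**(C)** $\partial\Omega$ is smooth, $k=0$, and $G(x,x')$ is the Dirichlet Green function of $\Omega$.

In both cases the kernel is symmetric, $P_0G=I$, and $z\mapsto G(z,\cdot)$ is a bounded continuous map from $\Omega$ to $L^2$.

For a bounded operator $V$ on $L^2$ put

$$\mathcal N_V=\{\psi\in L^2:\ (P_0+V)\psi=0\text{ in }\Omega\}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal N_0$. We call $V$ *regular* if $I+GV$ is invertible, and we then define

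$$S(V)=\Pi V(I+GV)^{-1}\Pi. \tag{1.4}$$

Let $H^s_D$ consist of the real functions in $H^s(\mathbb R^3)$ supported in $\overline D$. Its elements act on $L^2$ by multiplication. **Throughout, $s>7$.** The inverse problem is to recover a regular $q^\dagger\in H^s_D$ from $S(q^\dagger)$.

In case (S) every $q\in H^s_D$ is regular [4, Chapter 8]. Knowing $S(q)$ is equivalent to knowing the fixed-energy scattering amplitude

$$A_q(\beta,\alpha)=-\tfrac1{4\pi}\langle e^{-ik\beta\cdot x},S(q)e^{ik\alpha\cdot x}\rangle,\qquad \alpha,\beta\in\mathbb S^2.$$

In case (C), $q$ is regular exactly when $0$ is not a Dirichlet eigenvalue of $-\Delta+q$. If $\Lambda_q$ is the Dirichlet-to-Neumann map, then

$$\langle\phi',S(q)\phi\rangle=\int_{\partial\Omega}\phi'(\Lambda_q-\Lambda_0)\phi$$

for harmonic $\phi,\phi'\in H^1(\Omega)$. Hence the Hilbert–Schmidt norm of $S(q)$ is equivalent to that of $\Lambda_q-\Lambda_0:H^{-1/2}(\partial\Omega)\to H^{1/2}(\partial\Omega)$. Conductivities $\gamma>0$ with $\gamma-1\in H^{s+2}_D$ are included through the regular potentials $q=\Delta\sqrt\gamma/\sqrt\gamma$.

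We now define the enlarged equation. Let $\mathcal S$ be the space of Hilbert–Schmidt operators on $L^2$. We identify them with their kernels and regard $\mathcal S$ as a real Hilbert space. Put

$$H_1=H^s_D\times\ell^2(\mathcal S),\qquad H_2=\mathcal S\times\ell^2(\mathcal S),\qquad |x|_1=|x_1|+|x_2|+|x_3|.$$

For $u=(q,w)\in H_1$, $w=(w_j)_{j\ge1}$, define

$$W(x,x')=\sum_{j\ge1}j^{-s-2}e^{-j|x-x'|_1}w_j(x,x'), \tag{1.5}$$

$$F(u)=\Big(S(q+W),\ \big(e^{-13j}w_j\big)_{j\ge1}\Big). \tag{1.6}$$

The domain of $F$ is the open set on which $q+W$ is regular. We set

$$f=(S(q^\dagger),0),\qquad y=(q^\dagger,0),\qquad u_0=(q_0,0),$$

where $q_0\in H^s_D$ is the initial guess. Equation (1.1) says precisely that $w=0$ and $S(q)=S(q^\dagger)$. It is therefore equivalent to the original inverse problem.

Let $M\ge1$ be any number such that

$$\|q^\dagger\|_{H^s}\le M,\qquad \|q_0\|_{H^s}\le M,\qquad \|(I+Gq^\dagger)^{-1}\|\le M. \tag{1.7}$$

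All constants may depend on $s$, $k$, $\Omega$ and $D$. We begin with exact data.

**Theorem 1.1.** *Let $F$ be given by (1.6), in case (S) or (C). For every $M\ge1$ there is $\varepsilon_*\in(0,1)$ with the following property. Assume (1.3) and (1.7), and let $q_0$ be regular with*

$$\|S(q_0)-S(q^\dagger)\|_{\mathcal S}^2\le\varepsilon(0)\le\varepsilon_*. \tag{1.8}$$

*Then (1.2) with $\delta=0$ has a unique solution $u(t)=(q(t),w(t))$ on $[0,\infty)$, and*

$$u(t)\to y\quad\text{in }H_1\quad\text{as }t\to\infty.$$

*If $0\le p\le s$ and*

$$\|q_0-q^\dagger\|_{H^{s+p}}\le 2M, \tag{1.9}$$

*which is automatic for $p=0$, then*

$$\|q(t)-q^\dagger\|_{H^r}\le C\,|\ln\varepsilon(t)|^{-(s+p-r)},\qquad 0\le r\le s. \tag{1.10}$$

*The constant $C$ depends on $M$ and $\varepsilon(0)$.*

**Remark 1.2.** The closeness condition (1.8) concerns the initial residual. For fixed $M$ and $\varepsilon(0)\le\varepsilon_*$, it holds when $\|q_0-q^\dagger\|_{L^2}$ is small enough. Neither $q^\dagger$ nor $\|q_0-q^\dagger\|_{H^s}$ has to be small.

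The next theorem treats noisy data. Its stopping rules do not use $p$.

**Theorem 1.3.** *Let (1.3), (1.7) and (1.8) hold as in Theorem 1.1, and let $\|f_\delta-f\|\le\delta$ with $0<\delta\le\varepsilon(0)$. Then the solution $u_\delta=(q_\delta,w_\delta)$ of (1.2) exists and is unique up to either of the following stopping times.*

(i) *Let $\varepsilon(t_\delta)=\delta$. Then $u_\delta(t_\delta)\to y$ in $H_1$ as $\delta\to0$. If (1.9) holds with $0\le p\le s$, then*

$$\|q_\delta(t_\delta)-q^\dagger\|_{H^r}\le C\,|\ln\delta|^{-(s+p-r)},\qquad 0\le r\le s. \tag{1.11}$$

(ii) *Fix $\tau\ge25$, and let $t_\delta$ be the first time at which $\|F(u_\delta(t))-f_\delta\|\le\tau\delta$. This time exists, $\varepsilon(t_\delta)\ge\delta^2/M^2$, and*

$$\|q_\delta(t_\delta)-q^\dagger\|_{H^r}\le C\,|\ln\delta|^{-(s-r)},\qquad 0\le r\le s. \tag{1.12}$$

*The constants depend on $M$, $\varepsilon(0)$ and, in (ii), on $\tau$.*

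For $\varepsilon(t)=\varepsilon(0)e^{-t}$ both stopping times are $O(|\ln\delta|)$.

Noise in the scattering amplitude is usually measured in $L^2(\mathbb S^2\times\mathbb S^2)$. To cover this case, put $\lambda(\delta)=|\ln\delta|/\ln|\ln\delta|$.

**Corollary 1.4.** *Let $\Omega$ be the unit ball and $D=\{|x|<R\}$, $R<1$.*

(i) *In case (S), assume (1.3), (1.7) and (1.8), and let $A_{q^\dagger}$ be given with an error of at most $\delta$ in $L^2(\mathbb S^2\times\mathbb S^2)$. For small $\delta$, the linear truncation (3.6) converts it into data for (1.1) with noise level $R^{\lambda(\delta)/5}$. With these data, (1.11) and (1.12) hold with $\lambda(\delta)$ in place of $|\ln\delta|$.*

(ii) *Let $M\ge2$ and $q_0=0$. Uniformly over the potentials satisfying (1.7)–(1.9), no reconstruction method has an error of smaller order than (1.11). The same is true of the rate in (i) for noisy scattering amplitudes.*

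**Remark 1.5.** The sequence $w$ need not be stored. Let $f_\delta=(S^\delta,0)$. Equation (1.2) reads $\dot u=u^+-u$, where $u^+$ minimizes the linearized Tikhonov functional. Minimize first over those $w^+$ that give a prescribed kernel $W^+$. With $V=q+W$, the pair $(q^+,W^+)$ is then the minimizer of

$$\|S(V)+S'(V)(q^++W^+-V)-S^\delta\|_{\mathcal S}^2+\varepsilon\|q^+-q_0\|_{H^s}^2+\iint\frac{|W^+(x,x')|^2}{\Theta_\varepsilon(x-x')}\,dx\,dx',$$

where

$$\Theta_\varepsilon(x)=\sum_{j\ge1}\frac{j^{-2s-4}e^{-2j|x|_1}}{\varepsilon+e^{-26j}}.$$

The flow is thus a closed system for $q$ and one kernel $W$. The penalty confines $W$ to distances of order $1/|\ln\varepsilon|$ from the diagonal.

We now compare these results with earlier work. Uniqueness, logarithmic stability and direct reconstruction are classical [3], [18], [19], [21], [22]. Hohage and Weidling [10] proved logarithmic rates for global minimizers of the nonconvex Tikhonov functional in inverse medium scattering. For finite-dimensional unknowns, convergent iterations and a convex reformulation are given in [2], [9], [15].

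The idea of enlarging the unknown is not new. Levinson and Markel [16] use nonlocal potentials in their T-matrix completion algorithm, whose convergence they discuss in the linear regime.

The closest convergence results are Kaltenbacher's [11], [12]. She enlarges the parameter to obtain range invariance and then penalizes the added part. Her theorem on the frozen Newton method [11, Theorem 2] requires a nullspace inclusion or a commutation relation between the linearization and the penalty operator. In [12] she proves logarithmic rates for impedance tomography. There the regularization functional is composed with the inverse of a nonlinear change of variables, so the steps are not linear least-squares problems.

As far as we know, Theorems 1.1 and 1.3 are the first convergence results for a regularized Gauss–Newton method for these problems that hold on a Sobolev class without a structural hypothesis. We do not claim the optimal stability exponent as new; for near-field data it is established in [23].

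The results are local, and we have not tried to optimize the threshold $s>7$. They make no assertion about the flow restricted to $w=0$, or about the discrete iteration with unit steps.

The proofs rest on two facts, valid when $\|u-y\|$ is bounded and the residual is $O(e^{-13n})$. First, $W$ then decays like $e^{-n|x-x'|_1}$. It therefore hardly disturbs the complex geometrical optics solutions of growth rate $n$, and the usual stability argument survives. Second, the Taylor remainder of $S$ is *exactly* the linearized data of a small kernel with the same decay. This is the main new point, since the obvious formula for the remainder contains a Green function and has long range. We remove the long-range part by decomposing solutions into solutions with linear exponential bounds. Convergence then follows from a differential inequality for a rescaled error, as in [13].

## 2. AUXILIARY RESULTS

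The space $\mathcal N_0$ is invariant under complex conjugation, so $\Pi$ is symmetric with respect to $\langle\cdot,\cdot\rangle$. We have $P_0(I+GV)=P_0+V$. Hence, for regular $V$, the operator $I+GV$ maps $\mathcal N_V$ bijectively onto $\mathcal N_0$. The operator $I+VG$ is then invertible too.

By interior regularity, $1_D\Pi$ maps $L^2$ boundedly into $L^\infty$, so it is Hilbert–Schmidt. So is $G$. The formula

$$S(V)=\Pi V\Pi-\Pi VGV(I+GV)^{-1}\Pi$$

now shows that $F$ is a smooth map into $H_2$.

For regular $V_1,V_2$, the identity $V_1-V_2=(I+V_2G)V_1-V_2(I+GV_1)$ gives

$$S(V_1)-S(V_2)=\Pi(I+V_2G)^{-1}(V_1-V_2)(I+GV_1)^{-1}\Pi. \tag{2.1}$$

Consequently,

$$S'(V)X=\Pi(I+VG)^{-1}X(I+GV)^{-1}\Pi. \tag{2.2}$$

In particular, $S'(V)X$ depends only on the restriction of $X$ to $\mathcal N_V$. Put

$$E=V-q^\dagger,\qquad G^\dagger=(I+Gq^\dagger)^{-1}G=G(I+q^\dagger G)^{-1},\qquad \sigma=\|S(V)-S(q^\dagger)\|_{\mathcal S}.$$

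Use (2.1) with $V_1=q^\dagger$ and $V_2=V$, together with $(I+Gq^\dagger)^{-1}-(I+GV)^{-1}=G^\dagger E(I+GV)^{-1}$. This yields

$$S(V)-S(q^\dagger)-S'(V)E=S'(V)\,[EG^\dagger E]. \tag{2.3}$$

For an integer $n\ge1$, a kernel $W$, a function $q$ and a vector $a\in\mathbb R^3$, we write

$$[W]_n=\|e^{n|x-x'|_1}W(x,x')\|_{L^2(\Omega\times\Omega)},\qquad [q+W]_n=\|q\|_\infty+[W]_n,$$

$$\|g\|_a=\|e^{-a\cdot x}g\|_{L^2},\qquad Q_n=[-n,n]^3.$$

If a positive weight $m$ satisfies $m(x')\le e^{n|x-x'|_1}m(x)$, the Cauchy–Schwarz inequality gives, for $V=q+W$,

$$\|m^{-1}Vg\|_{L^2}\le[V]_n\,\|m^{-1}g\|_{L^2}. \tag{2.4}$$

This applies to $m=e^{a\cdot x}$ for every $a\in Q_n$.

In Lemmas 2.1–2.4 we fix $K\ge1$. We assume that $q,q^\dagger\in H^s_D$, that $V=q+W$ and $q^\dagger$ are regular, and that

$$n\ge2K,\qquad \max\big\{[V]_n,\ \|q^\dagger\|_\infty,\ \|q\|_{H^s},\ \|q^\dagger\|_{H^s}\big\}\le K. \tag{2.5}$$

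Constants may depend on $K$, but not on $n$. The first lemma is Hähner's construction [7], with the bounds we need.

**Lemma 2.1.** *For each $a\in Q_n$ there is an operator $G_a$ on $L^2$, given by convolution with a fundamental solution of $P_0$, such that $G_ag$ is continuous and*

$$\|G_ag\|_a+\|\nabla G_ag\|_a\le C\|g\|_a,\qquad \sup_{x\in\Omega}e^{-a\cdot x}|G_ag(x)|\le Cn^{1/2}\|g\|_a. \tag{2.6}$$

*If $|a|\ge2K$, then $\|G_ag\|_a\le|a|^{-1}\|g\|_a$. For $U\in\{V,q,q^\dagger\}$, the operators $I+G_aU$ and $I+UG_a$ have inverses of norm at most $C$ with respect to $\|\cdot\|_a$. Finally,*

$$G-G_a=(G-G_a)\Pi. \tag{2.7}$$

**Proof of Lemma 2.1.** Let $|a|\ge2K$, and choose orthonormal coordinates in which $a=|a|e_1$. The functions $e^{i\xi\cdot x}$, $\xi\in(\mathbb Z+\frac12)\times\mathbb Z^2$, form an orthogonal basis of $L^2((-\pi,\pi)^3)$. Put

$$p_a(\xi)=|\xi|^2-|a|^2-k^2-2i|a|\xi_1.$$

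Then $|p_a(\xi)|\ge|a|$ on this lattice, and $|p_a(\xi)|\ge|\xi|^2/2$ if $|\xi|\ge2(|a|+k)$. Therefore

$$|a|+|\xi|\le C|p_a(\xi)|,\qquad \sum_\xi|p_a(\xi)|^{-2}\le C|a|.$$

The function

$$\Gamma_a(x)=(2\pi)^{-3}e^{a\cdot x}\sum_\xi \frac{e^{i\xi\cdot x}}{p_a(\xi)}$$

is a fundamental solution of $P_0$ in $(-\pi,\pi)^3$, and this cube contains $\Omega-\Omega$. Define $G_ag(x)=\int_\Omega\Gamma_a(x-x')g(x')\,dx'$.

The function $e^{-a\cdot x}G_ag$ is obtained by extending $e^{-a\cdot x}g$ by zero and dividing its Fourier coefficients by $p_a$. Parseval's identity gives the $L^2$ bounds. The Cauchy–Schwarz inequality gives absolute convergence of the series, and hence continuity and the pointwise bound. By (2.4), $G_aU$ and $UG_a$ have norm at most $1/2$, which gives the inverses.

For $|a|<2K$ put $G_a=G_{2Ke_1}$. The weights for $a$ and $2Ke_1$ differ by a factor of at most $e^{4K}$, so the required bounds persist.

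The transposes of $G$ and $G_a$ are both right inverses of $P_0$. Hence $(G-G_a)^T=\Pi(G-G_a)^T$. Transposing gives (2.7). $\square$

The next lemma extends the stability argument of [3], [22] to nonlocal potentials. We absorb an error term proportional to $q-q^\dagger$ into the left-hand side, an idea used by Novikov [20].

**Lemma 2.2.** *If $n$ is sufficiently large in terms of $K$, then*

$$\|q-q^\dagger\|_{L^2}\le C\big(n^{-s}\|q-q^\dagger\|_{H^s}+n^{3/2}[W]_n+e^{3n}\sigma\big). \tag{2.8}$$

**Proof of Lemma 2.2.** Put $v=q-q^\dagger$ and let $|\xi|\le n$. Choose $a,\eta\in\mathbb R^3$, orthogonal to each other and to $\xi$, with $|a|=n$ and $|\eta|^2=n^2+k^2-|\xi|^2/4$. Set

$$\zeta=a+i(\eta-\xi/2),\qquad \zeta'=-a-i(\eta+\xi/2).$$

Then $e^{\zeta\cdot x}$ and $e^{\zeta'\cdot x}$ belong to $\mathcal N_0$, and $\zeta+\zeta'=-i\xi$. Define

$$\psi=(I+G_aV)^{-1}e^{\zeta\cdot x},\qquad \psi_q=(I+G_aq)^{-1}e^{\zeta\cdot x},\qquad \psi'=(I+G_{-a}q^\dagger)^{-1}e^{\zeta'\cdot x}.$$

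We have $\psi\in\mathcal N_V$, $\psi'\in\mathcal N_{q^\dagger}$ and $\|\psi\|_a+\|\psi'\|_{-a}\le C$. Since $\psi-\psi_q=-(I+G_aq)^{-1}G_aW\psi$, we also have

$$\|\psi-\psi_q\|_a+|\langle\psi',W\psi\rangle|\le C[W]_n.$$

By (2.1),

$$|\langle\psi',E\psi\rangle|=\big|\big\langle(I+Gq^\dagger)\psi',\,(S(V)-S(q^\dagger))(I+GV)\psi\big\rangle\big|\le Ce^{2n}\sigma.$$

Combining these estimates gives

$$\Big|\int v\,\psi'\psi_q\Big|\le C\big([W]_n+e^{2n}\sigma\big). \tag{2.9}$$

Write $\psi_q=e^{\zeta\cdot x}(1+\omega)$. Then $\omega=-\tilde G(q(1+\omega))$, where $\tilde G=e^{-\zeta\cdot x}G_ae^{\zeta\cdot x}$ is a convolution operator of norm at most $1/n$ on $L^2$. On functions supported in $\overline D$ it commutes with derivatives. Hence $\tilde Gq$ has norm at most $C/n$ on $H^2(\Omega)$. For large $n$ the Neumann series gives $\|\omega\|_{H^2(\Omega)}\le C/n$. The same holds for $\omega'$, where $\psi'=e^{\zeta'\cdot x}(1+\omega')$.

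Multiply $\omega$ and $\omega'$ by a fixed function in $C_c^\infty(\Omega)$ that equals $1$ on $\overline D$. Since $H^2(\mathbb R^3)$ is an algebra, we obtain

$$v\,\psi'\psi_q=v\,e^{-i\xi\cdot x}(1+\omega_\xi),\qquad \|\omega_\xi\|_{H^2(\mathbb R^3)}\le C/n.$$

The Fourier transform of $v\omega_\xi$ is a constant multiple of $\hat v*\hat\omega_\xi$. Thus (2.9) and the Cauchy–Schwarz inequality yield

$$|\hat v(\xi)|^2\le\frac C{n^2}\int\frac{|\hat v(\xi-\xi')|^2}{(1+|\xi'|^2)^2}\,d\xi'+C\big([W]_n+e^{2n}\sigma\big)^2.$$

Integrate over $|\xi|\le n$, and estimate the integral of $|\hat v|^2$ over $|\xi|>n$ by the $H^s$ norm. The result is

$$\|v\|_{L^2}^2\le Cn^{-2}\|v\|_{L^2}^2+Cn^3\big([W]_n+e^{2n}\sigma\big)^2+Cn^{-2s}\|v\|_{H^s}^2.$$

For large $n$ the first term on the right can be absorbed. $\square$

The following decomposition is in the spirit of Ehrenpreis's fundamental principle [5], and its proof follows the pattern of the additive Cousin problem. What matters here is that it applies to nonlocal potentials and loses nothing in the domain or in the exponential rate.

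**Lemma 2.3.** *Let $z\in\Omega$ and $\psi\in\mathcal N_V$. There are finitely many $\psi_i\in\mathcal N_V$ and $b_i\in Q_n$ such that $\psi=\sum_i\psi_i$ and*

$$\sum_i\|e^{-b_i\cdot(x-z)}\psi_i\|_{L^2}\le Cn^3\,\|e^{-n|x-z|_1}\psi\|_{L^2}, \tag{2.10}$$

*with $C$ independent of $z$.*

**Proof of Lemma 2.3.** Write $\|g\|_{a,z}=\|e^{-a\cdot(x-z)}g\|_{L^2}$. This is a constant multiple of $\|g\|_a$, so operator norms are the same for both.

For $\mathbf g=(g_0,g_1,g_2,g_3)\in(L^2)^4$ and $c\in Q_n$, put

$$R_c\mathbf g=(I+G_cV)^{-1}\Big(G_cg_0+\sum_{i=1}^3\partial_iG_cg_i\Big).$$

By Lemma 2.1,

$$(P_0+V)R_c\mathbf g=g_0+\sum_{i=1}^3\partial_ig_i\ \text{ in }\Omega,\qquad \|R_c\mathbf g\|_{c,z}\le C\|\mathbf g\|_{c,z}. \tag{2.11}$$

Let $a$ and $b$ run over the eight vertices of $Q_n$, and define

$$m(x)=\sum_ae^{a\cdot(x-z)},\qquad \chi_a=\frac{e^{a\cdot(x-z)}}{m},\qquad \beta=\|\psi/m\|_{L^2}.$$

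The weight $m$ is admissible in (2.4). Since $m\ge e^{n|x-z|_1}$, it suffices to bound the left-hand side of (2.10) by $Cn^3\beta$. We have

$$\sum_a\chi_a=1,\qquad |\nabla\chi_a|\le Cn\chi_a,\qquad |\Delta\chi_a|\le Cn^2\chi_a,\qquad \|\chi_a\psi\|_{a,z}=\beta.$$

Set

$$\mathbf g_a=\big(\psi\Delta\chi_a+W(\chi_a\psi)-\chi_aW\psi,\ -2\psi\nabla\chi_a\big).$$

Then $\sum_a\mathbf g_a=0$. Because $\psi\in\mathcal N_V$, the product rule and (2.11) give

$$(P_0+V)(\chi_a\psi)=(P_0+V)R_a\mathbf g_a.$$

By (2.4), both $\|W(\chi_a\psi)\|_{a,z}$ and $\|\chi_aW\psi\|_{a,z}=\|m^{-1}W\psi\|_{L^2}$ are at most $K\beta$. Hence $\|\mathbf g_a\|_{a,z}\le Cn^2\beta$.

From $\sum_b\chi_b=1$ and $\sum_a\mathbf g_a=0$ we obtain

$$\psi=\sum_a(\chi_a\psi-R_a\mathbf g_a)+\sum_{a,b}(R_a-R_b)(\chi_b\mathbf g_a). \tag{2.12}$$

Each term of the first sum lies in $\mathcal N_V$, and its $\|\cdot\|_{a,z}$ norm is at most $Cn^2\beta$.

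For the second sum, observe that

$$\|\chi_b\mathbf g_a\|_{a,z}\le\|\mathbf g_a\|_{a,z},\qquad \|\chi_b\mathbf g_a\|_{b,z}=\|\mathbf g_a/m\|_{L^2}\le\|\mathbf g_a\|_{a,z}.$$

By Hölder's inequality, $\|\chi_b\mathbf g_a\|_{c,z}\le Cn^2\beta$ for every $c$ on the segment from $a$ to $b$. Put $c_l=a+l(b-a)/n\in Q_n$ and write

$$(R_a-R_b)(\chi_b\mathbf g_a)=\sum_{l=0}^{n-1}(R_{c_l}-R_{c_{l+1}})(\chi_b\mathbf g_a).$$

Every summand lies in $\mathcal N_V$ by (2.11). Since $|c_{l+1}-c_l|\le2\sqrt3$, consecutive weights differ on $\Omega$ by a factor of at most $e^7$. The $\|\cdot\|_{c_l,z}$ norm of the $l$-th summand is therefore at most $Cn^2\beta$. Altogether there are at most $8+64n$ terms, and (2.10) follows. $\square$

We can now replace the operator $G^\dagger E$ in (2.3) by an operator of short range.

**Lemma 2.4.** *There is $B\in\mathcal S$ such that $B\psi=G^\dagger E\psi$ for all $\psi\in\mathcal N_V$, and*

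$$\sup_{z\in\Omega}\big\|e^{n|\cdot-z|_1}B(z,\cdot)\big\|_{L^2}\le Cn^3\big(n^{1/2}[E]_n+e^{12n}\sigma\big). \tag{2.13}$$

**Proof of Lemma 2.4.** For $b\in Q_n$ put $G_b^\dagger=G_b(I+q^\dagger G_b)^{-1}$. Then $(I+G_bq^\dagger)^{-1}=I-G_b^\dagger q^\dagger$, and

$$G^\dagger-G_b^\dagger=(I+G_bq^\dagger)^{-1}(G-G_b)(I+q^\dagger G)^{-1}.$$

Let $\psi\in\mathcal N_V$. By (2.7) and (2.1),

$$G^\dagger E\psi=G_b^\dagger E\psi+(I-G_b^\dagger q^\dagger)(G-G_b)\big(S(V)-S(q^\dagger)\big)(I+GV)\psi. \tag{2.14}$$

All three terms are continuous functions, so we may evaluate them at $z\in\Omega$. Put $\ell_z(\psi)=(G^\dagger E\psi)(z)$.

By Lemma 2.1 and (2.4),

$$|(G_b^\dagger E\psi)(z)|\le Cn^{1/2}[E]_n\|\psi\|_{b,z}.$$

The operators $G-G_b$ and $G_b^\dagger$ map $L^2$ into $L^\infty$ with norm at most $Cn^{1/2}e^{2|b|}\le Ce^{4n}$. Also $\|\psi\|_{L^2}\le e^{4n}\|\psi\|_{b,z}$. Hence (2.14) gives

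$$|\ell_z(\psi)|\le C\big(n^{1/2}[E]_n+e^{12n}\sigma\big)\|\psi\|_{b,z}\qquad(\psi\in\mathcal N_V,\ b\in Q_n).$$

The functional $\ell_z$ does not depend on $b$. We apply this bound to each term of the decomposition in Lemma 2.3 and obtain

$$|\ell_z(\psi)|\le Cn^3\big(n^{1/2}[E]_n+e^{12n}\sigma\big)\,\|e^{-n|x-z|_1}\psi\|_{L^2}\qquad(\psi\in\mathcal N_V). \tag{2.15}$$

Equip the closed subspace $\mathcal N_V$ with the inner product $\int e^{-2n|x-z|_1}\psi\overline\varphi\,dx$. Let $\varphi_z\in\mathcal N_V$ be the Riesz representative of $\ell_z$, and set

$$B(z,x)=e^{-2n|x-z|_1}\overline{\varphi_z(x)}.$$

Then $\int B(z,x)\psi(x)\,dx=\ell_z(\psi)$ on $\mathcal N_V$, and (2.15) gives (2.13).

It remains to check measurability. For fixed $n$, these inner products are uniformly equivalent to that of $L^2$ and depend continuously on $z$ in norm. The functional

$$\ell_z(\psi)=\langle G(z,\cdot),(I+q^\dagger G)^{-1}E\psi\rangle$$

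is also norm continuous in $z$. Thus $z\mapsto B(z,\cdot)$ is a bounded continuous map into $L^2$, and it defines an element of $\mathcal S$. $\square$

The last lemma takes the place of the nonlinearity conditions of [13].

**Lemma 2.5.** *For each $M\ge1$ there are $n_0$ and $C$ with the following property. Let $q^\dagger$ satisfy the bounds in (1.7), let $u=(q,w)$ lie in the domain of $F$, and let $n\ge n_0$ be an integer such that*

$$d:=\|u-y\|+e^{13n}\|F(u)-f\|\le50M.$$

*Then, with $W$ as in (1.5),*

$$\|q-q^\dagger\|_{H^r}\le Cn^{r-s}d\quad(0\le r\le s),\qquad [q+W-q^\dagger]_n\le Cn^{3/2-s}d. \tag{2.16}$$

*Moreover, there is $h\in H_1$ such that*

$$\|h\|+e^{13n}\,\|F(u)-f-F'(u)(u-y+h)\|\le Cn^{7-s}d^2. \tag{2.17}$$

**Proof of Lemma 2.5.** By (1.6), $\sigma\le e^{-13n}d$ and $\|w_j\|\le e^{-13(n-j)}d$. Since $|x-x'|_1\le4$ on $\Omega\times\Omega$,

$$[W]_n\le\sum_{j<n}j^{-s-2}e^{-9(n-j)}d+\sum_{j\ge n}j^{-s-2}\|w_j\|\le Cn^{-s-3/2}d. \tag{2.18}$$

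In the first sum we used $n/j\le1+n-j$. In the second we used the Cauchy–Schwarz inequality.

Consequently (2.5) holds with some $K=K(M)$ for all large $n$. Lemma 2.2 gives $\|q-q^\dagger\|_{L^2}\le Cn^{-s}d$. Interpolating with $\|q-q^\dagger\|_{H^s}\le d$ proves the first part of (2.16). The second part follows from (2.18) and the inequality

$$\|v\|_\infty\le C\|v\|_{L^2}^{1-3/(2s)}\|v\|_{H^s}^{3/(2s)}.$$

Take $B$ from Lemma 2.4. By (2.16) and $e^{12n}\sigma\le e^{-n}d$, the left-hand side of (2.13) is at most $Cn^{5-s}d$. The triangle inequality for $|\cdot|_1$ gives $[WB]_n\le[W]_n[B]_n$. Therefore

$$[EB]_n\le C\big(\|q-q^\dagger\|_{L^2}+[W]_n\big)\,n^{5-s}d\le Cn^{5-2s}d^2.$$

Define $h=(0,(h_j))$ by $h_j=0$ for $j\ne n$ and

$$h_n(x,x')=n^{s+2}e^{n|x-x'|_1}(EB)(x,x').$$

Then $\|h\|\le Cn^{7-s}d^2$, and the kernel that (1.5) associates with $h$ is $EB$.

Since $EB=EG^\dagger E$ on $\mathcal N_V$, (2.2) and (2.3) show that

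$$S(V)-S(q^\dagger)=S'(V)(E+EB).$$

Thus the first component of $F(u)-f-F'(u)(u-y+h)$ vanishes. The second component has norm $e^{-13n}\|h\|$. This proves (2.17). $\square$

## 3. PROOF OF THE MAIN RESULTS

**Proof of Theorem 1.1.** We allow $0\le\delta\le\varepsilon(0)$, since the same estimates are needed for Theorem 1.3. Define $T_\delta$ by $\varepsilon(T_\delta)=\delta^2/M^2$, with $T_0=\infty$.

The right-hand side of (1.2) is continuous in $t$ and locally Lipschitz in $u$. Hence there is a unique maximal solution. Along it, put

$$L=|\ln\varepsilon|,\qquad Z=\Big(u-y,\ \frac{F(u)-f}{\sqrt\varepsilon}\Big),\qquad Z_*=\Big(u_0-y,\ \frac{f_\delta-f}{\sqrt\varepsilon}\Big).$$

We regard $Z$ and $Z_*$ as elements of $H_1\times H_2$. By (1.7) and (1.8), $\|Z(0)\|\le3M$. Also $\|Z_*(t)\|\le3M$ for $t\le T_\delta$.

Let $\mathcal B=F'(u)/\sqrt\varepsilon$, and let $\mathcal P$ be the orthogonal projection onto the graph of $\mathcal B$. Explicitly,

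$$\mathcal P(g_1,g_2)=(g,\mathcal Bg),\qquad g=(I+\mathcal B^*\mathcal B)^{-1}(g_1+\mathcal B^*g_2).$$

Equation (1.2) is therefore equivalent to

$$(\dot u,\mathcal B\dot u)=-\mathcal P(Z-Z_*). \tag{3.1}$$

Differentiating $Z$ gives

$$\dot Z=-\mathcal P(Z-Z_*)+\frac{|\dot\varepsilon|}{2\varepsilon}\Big(0,\frac{F(u)-f}{\sqrt\varepsilon}\Big).$$

Since $|\dot\varepsilon|\le\varepsilon$, it follows that

$$\frac12\frac d{dt}\|Z\|^2\le-\frac12\|Z\|^2+\|Z-\mathcal PZ\|^2+\|Z-\mathcal PZ\|\,\|Z_*\|+(Z,Z_*). \tag{3.2}$$

Consider a time $t\le T_\delta$ at which $\|Z\|\le25M$. Put $n=\lfloor L/26\rfloor$, so that

$$e^{13n}\le\varepsilon^{-1/2}\le e^{13(n+1)}.$$

If $\varepsilon_*$ is small, then $n\ge n_0$, and Lemma 2.5 applies with $d\le2\|Z\|$. Compare $Z$ with the point of the graph of $\mathcal B$ lying over $u-y+h$. By (2.17),

$$\|Z-\mathcal PZ\|\le Cn^{7-s}\|Z\|^2\le\frac{\|Z\|^2}{50M}.$$

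The last inequality holds after decreasing $\varepsilon_*$, because $s>7$. The second and third terms on the right of (3.2) are now at most $\frac14\|Z\|^2$ and $\frac3{50}\|Z\|^2$. Hence

$$\frac12\frac d{dt}\|Z\|^2\le-\frac18\|Z\|^2+(Z,Z_*). \tag{3.3}$$

The right-hand side is negative when $24M<\|Z\|\le25M$. Thus, as long as the solution exists and $t\le T_\delta$,

$$\|Z(t)\|\le24M. \tag{3.4}$$

By (2.16), and after decreasing $\varepsilon_*$ again, the solution stays in the closed set on which the operator norm of $q+W-q^\dagger$ is at most $(2M\|G\|)^{-1}$. By (1.7), this set lies in the domain of $F$. Moreover, (3.1) gives $\|\dot u\|\le27M$. If the maximal solution ended at a finite time not exceeding $T_\delta$, it would have a limit in the domain of $F$ and could be continued. So it exists for all finite $t\le T_\delta$, and (3.3) and (3.4) hold there.

From now on let $\varepsilon(t)\ge\delta$. This implies $t\le T_\delta$ and $\delta/\sqrt\varepsilon\le\sqrt\varepsilon$. With $v=q-q^\dagger$ and $v_0=q_0-q^\dagger$, we have

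$$(Z,Z_*)\le(v,v_0)_{H^s}+\sqrt\varepsilon\,\|Z\|,\qquad \|v\|_{H^r}\le CL^{r-s}\|Z\|\quad(0\le r\le s). \tag{3.5}$$

The second estimate is (2.16).

To prove convergence, split $v_0$ into its frequencies $|\xi|\le\sqrt L$ and $|\xi|>\sqrt L$. Let $\rho(L)$ be the $H^s$ norm of the second part, so that $\rho(L)\to0$ as $L\to\infty$. Then

$$(v,v_0)_{H^s}\le C\sqrt L\,\|v\|_{H^{s-1}}+\rho(L)\|v\|_{H^s}\le\big(CL^{-1/2}+\rho(L)\big)\|Z\|.$$

By (3.3) and Young's inequality,

$$\frac d{dt}\|Z\|^2\le-\frac18\|Z\|^2+C\big(L^{-1}+\rho(L)^2+\varepsilon\big).$$

The last term is independent of $\delta$ and tends to zero. Gronwall's lemma gives a function $\kappa$, independent of $\delta$, such that $\kappa(t)\to0$ as $t\to\infty$ and

$$\|Z(t)\|\le\kappa(t)\qquad\text{whenever }\varepsilon(t)\ge\delta.$$

For $\delta=0$ this proves that $u(t)\to y$.

Finally, assume (1.9). By (3.5),

$$(v,v_0)_{H^s}\le2M\|v\|_{H^{s-p}}\le CL^{-p}\|Z\|.$$

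Also $\sqrt\varepsilon\le CL^{-p}$ and $0<\dot L\le1$. We may assume that $|\ln\varepsilon_*|\ge32s$. Then $\Psi=L^{2p}\|Z\|^2$ satisfies

$$\dot\Psi\le\Big(-\frac18+\frac{2p}L\Big)\Psi+C\le-\frac1{16}\Psi+C,\qquad \Psi(0)\le9M^2L(0)^{2s}.$$

Thus $\|Z\|\le CL^{-p}$. Together with (3.5), this gives (1.10) at all times with $\varepsilon(t)\ge\delta$. $\square$

**Proof of Theorem 1.3.** In case (i), the preceding proof applies up to $t_\delta$, and $t_\delta\to\infty$ as $\delta\to0$. Hence

$$\|u_\delta(t_\delta)-y\|\le\kappa(t_\delta)\to0.$$

Estimate (1.11) is (1.10) at $t=t_\delta$.

In case (ii), (3.4) gives

$$\|F(u_\delta(T_\delta))-f_\delta\|\le24M\sqrt{\varepsilon(T_\delta)}+\delta=25\delta.$$

So $t_\delta$ exists and $t_\delta\le T_\delta$. At the stopping time,

$$\|u_\delta(t_\delta)-y\|\le24M,\qquad \|F(u_\delta(t_\delta))-f\|\le(\tau+1)\delta.$$

Put

$$n=\Big\lfloor\frac1{13}\ln\frac1{(\tau+1)\delta}\Big\rfloor.$$

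If $n\ge n_0$, Lemma 2.5 applies with $d\le24M+1$, and (2.16) gives (1.12). Otherwise $|\ln\delta|$ is bounded in terms of $M$ and $\tau$, and (1.12) follows from (3.4). $\square$

**Proof of Corollary 1.4.** Let $Y_\ell^\mu$, $|\mu|\le\ell$, be the standard orthonormal spherical harmonics. In case (S), an orthonormal basis of $\mathcal N_0$ is

$$\phi_\ell^\mu(x)=\gamma_\ell^{-1}j_\ell(k|x|)\,Y_\ell^\mu(x/|x|),\qquad \gamma_\ell=\Big(\int_0^1j_\ell(kt)^2t^2\,dt\Big)^{1/2}>0,$$

where $j_\ell$ is the spherical Bessel function. In case (C) we take $\phi_\ell^\mu=\sqrt{2\ell+3}\,|x|^\ell Y_\ell^\mu$.

Uniformly for $0\le t\le k$ one has [4, Section 2.4]

$$j_\ell(t)=\frac{t^\ell}{(2\ell+1)!!}\big(1+O(1/\ell)\big).$$

Hence $\ln\gamma_\ell=-\ell\ln\ell+O(\ell)$. In both cases, $\|1_D\phi_\ell^\mu\|_{L^2}\le CR^\ell$.

Let $\Pi_N$ be the orthogonal projection onto the span of the $\phi_\ell^\mu$ with $\ell\le N$. The operator $q(I+Gq)^{-1}=(I+qG)^{-1}q$ is unchanged by multiplication by $1_D$ on either side. Therefore, for every $q$ obeying the bounds imposed on $q^\dagger$ in (1.7),

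$$\|S(q)-\Pi_NS(q)\Pi_N\|_{\mathcal S}\le C\|1_D(\Pi-\Pi_N)\|_{\mathcal S}\le C\sqrt N\,R^N\qquad(N\ge1).$$

(i) We pass from far-field to near-field data by truncation, as in [8]. Define $J:L^2(\mathbb S^2)\to\mathcal N_0$ by

$$Jg(x)=\int_{\mathbb S^2}e^{ik\alpha\cdot x}g(\alpha)\,d\alpha.$$

Then $JY_\ell^\mu=4\pi i^\ell\gamma_\ell\phi_\ell^\mu$. Identifying amplitudes with integral operators, we have $A_q=-\frac1{4\pi}J^*S(q)J$. From the noisy amplitude $A^\delta$ form the data $(S^\delta,0)$, where

$$S^\delta=-4\pi\,(J^{-1}\Pi_N)^*A^\delta J^{-1}\Pi_N,\qquad N=\lfloor\lambda(\delta)/4\rfloor. \tag{3.6}$$

For the exact amplitude this formula gives $\Pi_NS(q^\dagger)\Pi_N$. For small $\delta$,

$$\|J^{-1}\Pi_N\|^2\le Ce^{3N\ln N}\le C\delta^{-3/4}.$$

Hence, again for small $\delta$,

$$\|S^\delta-S(q^\dagger)\|_{\mathcal S}\le C\delta^{1/4}+C\sqrt N\,R^N\le R^{\lambda(\delta)/5}.$$

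Now apply Theorem 1.3 with this noise level.

(ii) We use a real-valued variant of the angular oscillations of Mandache [17]; see also [6]. Let $\varphi$ be the azimuthal angle. Fix a real function $0\ne\theta\in C_c^\infty(D)$ that is independent of $\varphi$ and vanishes near the polar axis.

For each real $t$, the norm $\|\theta\cos N\varphi\|_{H^t}$ is comparable to $N^t$. Indeed, the upper bounds follow by differentiation, integration by parts in $\varphi$, and interpolation. The lower bounds then follow from $\|g\|_{L^2}^2\le\|g\|_{H^t}\|g\|_{H^{-t}}$.

Put

$$q_\pm=\pm c\,N^{-s-p}\,\theta\cos N\varphi.$$

For a small fixed $c>0$ and all large $N$, both potentials satisfy (1.7)–(1.9) with $q_0=0$, and

$$\|q_+-q_-\|_{H^r}\ge c'N^{-(s+p-r)}.$$

Both operators $S(q_\pm)$ commute with the rotation through $2\pi/N$, and they are conjugate under the rotation through $\pi/N$. So their matrix entries between $\phi_\ell^\mu$ and $\phi_{\ell'}^{\mu'}$ vanish unless $N$ divides $\mu-\mu'$, and these entries agree when $\mu=\mu'$. Every nonzero entry of $S(q_+)-S(q_-)$ therefore has $\max(\ell,\ell')\ge N/2$.

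The truncation estimate and the asymptotics of $\gamma_\ell$ now give

$$\|S(q_+)-S(q_-)\|_{\mathcal S}\le C\sqrt N\,R^{N/2},$$

and, in case (S),

$$\|A_{q_+}-A_{q_-}\|_{L^2(\mathbb S^2\times\mathbb S^2)}\le Ce^{-\frac13N\ln N}.$$

For small $\delta$, the first bound is at most $\delta$ when $N=\lceil3|\ln\delta|/|\ln R|\rceil$. The second is at most $\delta$ when $N=\lceil4\lambda(\delta)\rceil$. In each case the same noisy data are compatible with both potentials. Any method thus has an error of at least $\frac12\|q_+-q_-\|_{H^r}$ for one of them. $\square$
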